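# The Limits of Contrast Features Selection with Weakly Smoothed Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider choosing a subset of features with a large symmetrized Kullback–Leibler distance between two classes, given $\ell$ observations per class. The true distance for the chosen subset must be at least the largest distance between mean Bayesian histograms with pseudocount $a$, less a penalty. The latter distance is counted over the cells where the histograms differ by at most a fixed factor $B$. The distributions and the number of cells are arbitrary. For $a$ of order $1/\ln\ell$ and at most $\exp(\ell^{o(1)})$ candidate subsets, we prove that the least possible penalty is $\min\{1,e^{\gamma/a}/\sqrt\ell\}$ up to a factor $\ell^{o(1)}$. For independent samples $\gamma=\pi^2/16$, provided that $B$ does not exceed an absolute constant $B_0>1$. For paired samples with unknown dependence $\gamma=\pi^2/8$ for every $B$. In both cases the pseudocount has a sharp threshold $2\gamma/\ln\ell$. For independent samples and $B>B_0$, our lower and upper bounds have the first and the second exponent respectively.

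## 1. INTRODUCTION

In the monitoring of technical systems and in biological studies, one often has to find a few measured parameters that distinguish two states. When several parameters are examined jointly, their histogram soon has as many cells as there are observations. Much of the difference between the states may then lie in cells that were observed once or not at all.

A common criterion for this choice is the informational distance between the distributions in two classes [1, 2]. Tsurko and Michalski [1] represent the distributions by Bayesian histograms, which add one fictitious observation to every cell. They maximize a lower confidence bound for an average risk, obtained by subtracting a Rademacher penalty from the empirical risk. The added observation, or pseudocount, suppresses the contribution of cells with probability below $1/\ell$. This raises the question of how far the pseudocount can be reduced while the guarantee is kept, if one may use any estimate at all.

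Earlier results related to this question fall into three groups. The first studies the substitution of smoothed histograms into a divergence; see, for example, [3].

The second group uses polynomial approximation and moment matching to gain a logarithmic factor in the sample size [4–6]. For the Kullback–Leibler distance with $k$ cells and a bounded likelihood ratio, this gives the minimax bias term of order $k/(\ell\ln\ell)$ [7, 8]. The work [9] matches the accuracy of the empirical entropy computed from $\varepsilon\ell\ln\ell$ observations, at an additional error $O(\varepsilon)$. These works determine the gain up to constant factors.

The third group deals with lower confidence bounds that need no assumptions. Such bounds for the Kullback–Leibler distance cannot exceed a quantity of order $\ln\ell$ [10]. Bounds for the total variation distance are constructed in [11]. The closest setting to ours is that of [12], where an estimate of the support size is placed between an effective support size and, up to a small relative error, the true one.

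In this work, we place an estimate between the smoothed informational distance and the true one, and we prove a lower bound on its penalty that holds for every selection rule. For a pseudocount of order $1/\ln\ell$, the bounds agree up to a factor $\ell^{o(1)}$ in two cases: for independent samples with a small fixed bound $B$ on the ratio of the histograms, and for paired samples with any $B$. In these cases the critical pseudocounts are $\pi^2/(8\ln\ell)$ and $\pi^2/(4\ln\ell)$. Above the critical value the penalty decreases as a power of $\ell$. Below it the penalty does not tend to zero.

## 2. CONTRASTING DISTRIBUTIONS WITH A SMALL PSEUDOCOUNT

We first define the quantities to be compared. We then construct an estimate and show how far it can be improved.

### 2.1. Average Risk and Informational Distance

The data are $\ell$ independent identically distributed pairs $(x_j^0,x_j^1)$, where $x_j^y$ is an object of class $y$. In the *independent scheme*, the two objects of a pair are independent. This is the setting of [1] with equal sample sizes. In the *paired scheme*, their joint distribution is arbitrary, as when one unit is measured in two states.

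A family of $N$ subsets of features is fixed in advance. Each subset $C$ has a fixed partition of its values into a finite number $k$ of cells. Let $p_i$ and $q_i$ be the probabilities of cell $i$ in classes 0 and 1. For $\lambda,\mu,a\geqslant0$ put

$$f_a(\lambda,\mu)=(\lambda-\mu)\ln\frac{\lambda+a}{\mu+a},\qquad f_0(0,0)=0.$$

This function is nonnegative and nonincreasing in $a$. The informational distance is

$$J(C)=\sum_i f_0(p_i,q_i)\in[0,\infty].$$

Bayesian histograms with pseudocount $a$ have expectations

$$\bar\varphi_0(i)=\frac{\ell p_i+a}{\ell+ak},\qquad \bar\varphi_1(i)=\frac{\ell q_i+a}{\ell+ak}.$$

For equiprobable classes, the average risk of [1] is $\mathrm M(\varphi_0,\varphi_1)=-\frac12\sum_i[q_i\ln\varphi_0(i)+p_i\ln\varphi_1(i)]$. It is not itself a lower bound for a distance, since it is at least $\ln k$ when both classes are uniform. We therefore subtract the risk with the histograms interchanged:

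$$2\left[\mathrm M(\bar\varphi_0,\bar\varphi_1)-\mathrm M(\bar\varphi_1,\bar\varphi_0)\right]=\frac1\ell\sum_i f_a(\ell p_i,\ell q_i). \tag{1}$$

Fix $B>1$, and let $D_a$ be the set of $(\lambda,\mu)\in\mathbb R_+^2$ with $B^{-1}\leqslant(\lambda+a)/(\mu+a)\leqslant B$. We define the *smoothed distance*

$$J_a(C)=\frac1\ell\sum_{i:\,(\ell p_i,\ell q_i)\in D_a} f_a(\ell p_i,\ell q_i)\leqslant\min\{J(C),\,2\ln B\}.$$

The number $B$ puts no restriction on the distributions. Some cutoff in (1) is needed for small $a$, by the argument of [10]. Indeed, for $p=(1,0)$ and $q=(0,1)$ the sum (1) exceeds $2\ln(\ell/a)$. If in each class we move probability $1/(10\ell)$ to the other cell, the sample is unchanged with probability at least $0.8$, but now $J\leqslant2\ln(10\ell)$.

We seek statistics $\hat J(C)$ which, with high probability, satisfy

$$J_a(C)-\varepsilon\leqslant\hat J(C)\leqslant J(C)\quad\text{for all }C. \tag{2}$$

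A subset $\hat C$ that maximizes $\hat J$ then satisfies

$$J(\hat C)\geqslant\max_C J_a(C)-\varepsilon. \tag{3}$$

We call $\varepsilon$ the *penalty*.

### 2.2. Empirical Estimates

Since (2) leaves room between $J_a$ and $J$, we may estimate any function lying between $f_a$ and $f_0$. We choose one whose unbiased estimate is small in magnitude.

For complex $w$ put $Y(w)=(|w|-\operatorname{Re}w)/2=(\operatorname{Im}\sqrt w)^2$. We say that an entire function $G(\lambda,\mu)$, real for real arguments, *has type* $\sigma$ if for some $K$

$$|G(\lambda,\mu)|\leqslant K(1+|\lambda|+|\mu|)^K\exp\left(\sigma\sqrt{Y(\lambda)+Y(\mu)}\right).$$

Consider the entire functions

$$g(u)=\frac1u\left(1-\frac{\sin^2\left(\frac\pi2\sqrt{1+u}\right)}{1+u}\right),\qquad \Phi(\lambda)=\int_0^\lambda g(u)\,du.$$

For $u>0$ and $z=\sqrt{1+u}$ we have

$$\frac1u-g(u)=\frac{\sin^2(\pi z/2)}{uz^2},\qquad g(u)-\frac1{1+u}=\frac{\cos^2(\pi z/2)}{uz^2}. \tag{4}$$

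Thus $g$ lies between $1/(1+u)$ and $1/u$ and touches them alternately, like Karlin's oscillating polynomials [13].

**Lemma 1.** (a) *The function $\Phi$ has type $\pi$, and on $\mathbb R_+^2$*

$$f_1(\lambda,\mu)\leqslant(\lambda-\mu)(\Phi(\lambda)-\Phi(\mu))\leqslant f_0(\lambda,\mu).$$

(b) *There exist an absolute constant $B_0>1$ and a function $G$ of type $\pi/\sqrt2$ such that $0\leqslant G\leqslant f_0$ on $\mathbb R_+^2$, and $G\geqslant f_1$ on $D_1$ whenever $B\leqslant B_0$.*

The function $G$ is given explicitly by formula (A.3).

**Lemma 2.** *Let $G$ be any function of type $\sigma$, let $0<b\leqslant1$, and put*

$$h(n,m)=\partial_\lambda^n\partial_\mu^m\left[e^{\lambda+\mu}G(\lambda/b,\mu/b)\right]_{\lambda=\mu=0}.$$

*If $n,m$ are independent Poisson variables with means $\lambda,\mu$, then $\mathbb E h(n,m)=G(\lambda/b,\mu/b)$. Moreover, with $K$ depending only on $G$,*

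$$|h(n,m)|\leqslant K\left(\frac{1+n+m}{b}\right)^K\exp\frac{\sigma^2}{8b}.$$

All proofs are collected in the Appendix.

### 2.3. Algorithm for Features Selection

The algorithm has two variants. Variant P applies to both schemes and every $B$. Variant I applies to the independent scheme with $B\leqslant B_0$. Poisson sampling and the separation of light and heavy cells follow [5, 6].

The parameters $\delta$ and $R$ are specified in the Appendix. Put

$$t=(1-2\delta)\ell,\quad b=(1-2\delta)a,\quad r=R/\delta,\quad \lambda_i=tp_i,\quad\mu_i=tq_i.$$

On the first stage, we take a pilot sample consisting of a Poisson number of pairs with mean $\delta\ell$. Its cell counts, multiplied by $t/(\delta\ell)$, give estimates $\tilde\lambda_i,\tilde\mu_i$. A cell is *heavy* if both estimates are at least $9r$ and differ by at most a factor $10B$. A cell that is not heavy is *light* if both estimates are at most $43Br$. The remaining cells are discarded.

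On the second stage, we take a main sample from the unused data. In variant P it consists of a Poisson number of pairs with mean $t$. In variant I the numbers of objects taken from the two classes are independent Poisson variables with mean $t$. Let $n_i,m_i$ be the counts of the two classes in cell $i$. In variant P let $c_i$ be the number of pairs with both objects in this cell; in variant I let $c_i=0$. For a sequence $\psi$, with $\psi(-1)=0$, consider

$$Z_i=(n_i-c_i)[\psi(n_i-1)-\psi(m_i)]+(m_i-c_i)[\psi(m_i-1)-\psi(n_i)]. \tag{5}$$

The statistic of a cell is chosen as follows:

- in a heavy cell, we use (5) with the harmonic numbers $\psi(n)=H_n$;
- in a light cell in variant P, we use (5) with $\psi(n)=h(n,0)$, where $h$ is given by Lemma 2 for $\Phi$;
- in a light cell in variant I, we use $Z_i=b\,h(n_i,m_i)$, where $h$ is given by Lemma 2 for the function of Lemma 1(b).

Finally, $\hat J(C)=t^{-1}\sum_iZ_i-\varepsilon/2$, where the sum is over heavy and light cells. If the data run out, or if $\varepsilon\geqslant2\ln B$, we put $\hat J(C)=0$. The algorithm returns a subset that maximizes $\hat J$.

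### 2.4. An Upper Bound for the Penalty

**Theorem 1.** *Fix $B>1$ and $\varkappa>0$. Let $\gamma=\pi^2/8$ for variant P. Let $\gamma=\pi^2/16$ for variant I, which requires independent samples and $B\leqslant B_0$. There is a constant $K=K(B,\varkappa)$ such that, for all $\ell\geqslant3$, $0<a\leqslant1$, $0<\eta<1$, and all distributions, inequalities (2) and (3) hold with probability at least $1-\eta$ for*

$$\varepsilon=K\left(\ln\frac{\ell N}{\eta}\right)^K\frac{1}{\sqrt\ell}\exp\frac{\gamma+\varkappa}{a}. \tag{6}$$

### 2.5. A Lower Bound for the Penalty

The exponential factor in (6) is already necessary for the weaker requirement (3), and for a choice between two single features.

**Theorem 2.** *Fix $B>1$ and $0<\varkappa<1/2$. Let $\gamma=\pi^2/16$ in the independent scheme and $\gamma=\pi^2/8$ in the paired scheme. There are positive constants $a_0,\ell_0,\varepsilon_0,K$, depending only on $B$ and $\varkappa$, with the following property. For $0<a\leqslant a_0$ and $\ell\geqslant\ell_0$ there is $k\leqslant K\ell/a$ such that every randomized rule for choosing one of two $k$-valued features satisfies, for some distribution of the scheme,*

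$$P\left\{J(\hat C)<\max_CJ_a(C)-\varepsilon_0\min\left(1,\frac1{\sqrt\ell}\exp\frac{\gamma-\varkappa}{a}\right)\right\}\geqslant\frac13.$$

In the proof, the cells of both features have the same distribution of sizes, and most of the probability carries no contrast. The remaining cells have expected counts close to $a(j^2-1)$, $j=1,2,\ldots$, which are the rescaled points of contact in (4). The classes differ in the cells with odd $j$ for one feature and in those with even $j$ for the other. Jacobi's transformation of the theta function shows that the sample cannot tell which feature is which. The use of two priors follows [4, 6], and bounding a Laplace transform on a circle is in the spirit of [14].

## 3. APPLICATIONS OF THE BOUNDS

### 3.1. The Critical Pseudocount

Let $\varepsilon^*$ be the infimum of the penalties for which some rule ensures (3) with probability at least $3/4$, for all distributions of the scheme and all families of at most $N$ subsets.

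**Corollary.** *Let $B>1$ be fixed, $\ell\to\infty$, $a\ln\ell\to c\in(0,\infty)$, and $2\leqslant N\leqslant\exp(\ell^{o(1)})$. Put $c_*=\pi^2/8$ in the independent scheme with $B\leqslant B_0$, and $c_*=\pi^2/4$ in the paired scheme. Then*

$$\varepsilon^*=\ell^{-\frac12(1-c_*/c)+o(1)}\quad\text{if }c\geqslant c_*,\qquad\quad \liminf\varepsilon^*>0\quad\text{if }c<c_*.$$

*In the independent scheme with $B>B_0$, the lower bounds hold with $c_*=\pi^2/8$ and the upper bound holds with $c_*=\pi^2/4$.*

This follows from Theorems 1 and 2, because $e^{\gamma/a}=\ell^{\gamma/c+o(1)}$ and $\varkappa$ is arbitrary. The same conclusions hold for the least penalty in (2).

### 3.2. Sample Size for a Given Resolution

Suppose that we add a small probability $\beta$ to each cell, so that $a=\beta\ell$. Then $J_a$ does not depend on $\ell$. If $\beta\to0$ and $\ell\sim c/(\beta\ln(1/\beta))$, then $a\ln\ell\to c$. In the two sharp cases of the corollary, the critical sample size is therefore

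$$\frac{c_*}{\beta\ln(1/\beta)}.$$

With one percent more observations, a penalty that decreases as a power of $\beta$ is attainable. With one percent fewer, no rule has a penalty that tends to zero.

### 3.3. Histograms with a Given Number of Cells

Suppose that every candidate has at most $k$ cells and $q_i/B\leqslant p_i\leqslant Bq_i$ for all $i$. For such cells

$$-\partial_af_a(\lambda,\mu)=\frac{(\lambda-\mu)^2}{(\lambda+a)(\mu+a)}\leqslant B,$$

so $J-J_a\leqslant Bak/\ell$. For $a=c/\ln\ell$, fixed $\eta$, and $N$ as in the corollary, Theorem 1 gives

$$0\leqslant J(C)-\hat J(C)\leqslant\frac{Bck}{\ell\ln\ell}+\ell^{\gamma/c-1/2+o(1)}.$$

The first term has the same order in $k$ and $\ell$ as the bias in [7, 8]. The left inequality remains valid if the assumption on the ratio is false.

## 4. CONCLUSION

We have found how far the smoothing in the method of contrasting distributions can be reduced. The pseudocount 1 used in [1] can be lowered to $\pi^2/(8\ln\ell)$ for independent samples with $B\leqslant B_0$, and to $\pi^2/(4\ln\ell)$ for paired samples with any $B$. Both constants are asymptotically exact, and so is the exponent of the penalty above the threshold.

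For independent samples and $B>B_0$, a factor of two remains between the thresholds in our two bounds. We have not computed $B_0$ and do not know whether this restriction is necessary. We have also not optimized the logarithmic factor in (6), so the algorithm establishes what is attainable for large samples and is not tuned for small ones.

## APPENDIX

The letter $K$ denotes positive constants that may change from line to line. They are absolute in the proof of Lemma 1, and depend only on $B$ and $\varkappa$ in the proofs of the theorems.

**Proof of Lemma 1.** Write $z^2=1+u$ and $S=\sin(\pi z/2)$. The function $S^2$ is entire in $u$. It equals 1 at $u=0$, has a simple zero at $u=-1$, and has double zeros at $u=3$ and $u=15$. The function $Y$ is subadditive and positively homogeneous, and $Y(1)=0$. Hence

$$|S^2|\leqslant e^{\pi|\operatorname{Im}z|}\leqslant e^{\pi\sqrt{Y(u)}}. \tag{A.1}$$

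Thus $g$ is entire and $|g(u)|\leqslant Ke^{\pi\sqrt{Y(u)}}$. Integration along the segment $[0,\lambda]$ shows that $\Phi$ has type $\pi$. Integration of (4) completes the proof of (a).

To prove (b), put

$$\Pi(u)=9+3u+\left(\frac{9\pi^2}{16}-5\right)u^2,\qquad 0.55<\frac{9\pi^2}{16}-5<0.56,$$

$$\Psi(u)=\frac{S^2}{(1+u)(u-3)^2}\left[\Pi(u)+\frac{u^3(u-12)}{4(u-15)^2}\right],\qquad g_1(u)=\frac{1-\Psi(u)}{3u^3}.$$

The function $\Psi$ is entire. Since $S^2=1-\pi^2u^2/16+O(u^3)$ and $(1+u)(u-3)^2=9+3u-5u^2+u^3$, we have $\Psi=1+O(u^3)$. So $g_1$ is entire, and $|g_1(u)|\leqslant Ke^{\pi\sqrt{Y(u)}}$ by (A.1). We claim that

$$0\leqslant z^2\Psi\leqslant1+4u\quad(u\geqslant0),\qquad z^2\Psi\leqslant2.4\quad(z=3,5,7,\ldots). \tag{A.2}$$

Nonnegativity follows from $u(12-u)\leqslant2.2(u-15)^2$. This inequality holds because $3.2u^2-78u+495$ has a negative discriminant. For the upper bound we consider three ranges.

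- If $u\leqslant1$, then $z^2\Psi\leqslant\Pi/(3-u)^2$, and $(1+4u)(3-u)^2\geqslant9+7u\geqslant\Pi$.
- If $1\leqslant u\leqslant12$, then $|S|\leqslant\frac\pi2|z-2|\leqslant|u-3|/2$. Hence $z^2\Psi\leqslant\Pi/4\leqslant2.25+2.43u\leqslant1+4u$.
- If $u\geqslant12$, then $|S|\leqslant\min\{1,|u-15|/2\}$, so $S^2(u-12)/(u-15)^2\leqslant5/4$. Also $\Pi\leqslant u^2$ and $u/(u-3)\leqslant4/3$. Hence $z^2\Psi\leqslant(16+5u)/9\leqslant1+4u$.

For odd $z\geqslant3$ we have

$$z^2\Psi=\frac{u^2}{(u-3)^2}\left[\frac{\Pi(u)}{u^2}+\frac{u(u-12)}{4(u-15)^2}\right].$$

The right-hand side is less than $2.34$ at $u=8$, is less than $2.08$ at $u=24$, and decreases for $u\geqslant24$. This proves (A.2).

Now let $u=(\lambda+\mu)/2$ and $v=(\lambda-\mu)/2$. Applying Taylor's formula with integral remainder to $f_b=2v^2\int_{-1}^1(u+b+sv)^{-1}ds$, we get

$$f_b=4v^2\left[\frac1{u+b}+\frac{v^2}{3(u+b)^3}+T_b\right],\qquad T_b=\frac{v^4}2\int_{-1}^1\frac{(1-|s|)^4\,ds}{(u+b+sv)^5}.$$

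Define

$$G=4v^2\left[g(u)+v^2g_1(u)+T\right],\qquad T=\frac{v^4}2\int_{-1}^1(1-|s|)^4\left[\frac1{50}\,g\!\left(\frac{u+sv}{50}\right)\right]^5ds. \tag{A.3}$$

We have $Y(u)\leqslant(Y(\lambda)+Y(\mu))/2$, $Y(u+sv)\leqslant Y(\lambda)+Y(\mu)$, and $5\pi/\sqrt{50}=\pi/\sqrt2$. Therefore $G$ has type $\pi/\sqrt2$.

Let $\lambda,\mu\geqslant0$, so that $|v|\leqslant u$. The case $v=0$ is trivial, and we exclude it. By (4), $0\leqslant T_{50}\leqslant T\leqslant T_0$. Together with $g\leqslant1/u$ and $\Psi\geqslant0$, this gives $G\leqslant f_0$. By (A.2), $v^2g_1\geqslant-1/(1+u)\geqslant-g$, so $G\geqslant0$.

It remains to compare $G$ with $f_1$ on $D_1$. There $\vartheta:=|v|/z^2\leqslant(B-1)/(B+1)$. For $B\leqslant3$ we have $u+1+sv\geqslant z^2/2$, and hence $T_1-T_{50}\leqslant Kv^4z^{-12}$. Using (4), we obtain

$$\frac{z^4(G-f_1)}{4v^2}\geqslant\frac{z^2}{u}\cos^2\frac{\pi z}2+\vartheta^2V(z)-K\vartheta^4, \tag{A.4}$$

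where

$$V(z)=z^8\left(g_1(u)-\frac1{3z^6}\right)=\frac{z^6}{3u^3}\left(3-\frac3{z^2}+\frac1{z^4}-z^2\Psi\right).$$

The function $V$ is smooth on $[1,\infty)$ and has the form $r_1(z)+r_2(z)S^2$, where $r_1,r_2$ are rational and bounded at infinity. So $V$ and $V'$ are bounded. At odd $z\geqslant3$, (A.2) gives $V\geqslant(8/3-2.4)/3>1/12$.

The distance from $z\geqslant2$ to the nearest odd integer $j\geqslant3$ is at most $|\cos(\pi z/2)|$. Hence $V(z)\geqslant1/12-K|\cos(\pi z/2)|$ for $z\geqslant2$. Completing the square, we see that the right-hand side of (A.4) is then at least $\vartheta^2/12-K\vartheta^4$.

For $1<z\leqslant2$ we have $|\cos(\pi z/2)|\geqslant z-1\geqslant u/3$ and $u\geqslant\vartheta$. The right-hand side of (A.4) is then at least $\vartheta/9-K\vartheta^2$.

Both expressions are nonnegative when $\vartheta$ is below an absolute constant. This determines $B_0$ and proves the lemma.

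**Proof of Lemma 2.** The identity for the expectation is the Taylor expansion of the entire function $e^{\lambda+\mu}G(\lambda/b,\mu/b)$. To bound $h$, apply Cauchy's inequality on the circles $|\lambda|=n+1$, $|\mu|=m+1$. With $y^2=Y(\lambda)+Y(\mu)$, we have there $|e^{\lambda+\mu}|=e^{n+m+2-2y^2}$. Hence

$$|h(n,m)|\leqslant\frac{n!\,e^{n+1}}{(n+1)^n}\,\frac{m!\,e^{m+1}}{(m+1)^m}\,K\left(\frac{3+n+m}b\right)^K\max_{y\geqslant0}e^{\sigma y/\sqrt b-2y^2}.$$

The first two factors are at most $e\sqrt{n+1}$ and $e\sqrt{m+1}$, and the maximum equals $e^{\sigma^2/(8b)}$. This proves the lemma.

**Proof of Theorem 1.** Choose $\delta\in(0,1/4)$ with $\gamma/(1-2\delta)\leqslant\gamma+\varkappa/2$. Put

$$A=e^{(\gamma+\varkappa)/a},\qquad R=K_1\ln(\ell N/\eta),$$

where $K_1\geqslant1$ is chosen below. If $\varepsilon\geqslant2\ln B$, then $\hat J=0$ satisfies (2). Otherwise, taking the constant in (6) large compared with $K_1$, we may assume that $A,R\leqslant\sqrt\ell$ and that $\ell$ exceeds any required constant.

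We analyze the algorithm on an infinite data sequence. It uses more than $\ell$ objects of some class with probability at most $2e^{-\ell/K}\leqslant e^{-R}$. Fix a subset $C$.

In both variants $\gamma=\sigma^2/8$ for the type $\sigma$ in Lemma 1. Powers of $1/b$ are absorbed by $e^{\varkappa/(2a)}$, so Lemma 2 gives

$$|Z_i|\leqslant KA(1+n_i+m_i)^K. \tag{A.5}$$

This also holds in heavy cells. In all cases $Z_i=0$ when $n_i=m_i=0$.

*The pilot sample.* A Poisson variable $\xi$ with mean $\lambda$ satisfies

$$P\{\xi\notin[\lambda/2-R,\;2\lambda+R]\}\leqslant5\lambda e^{-R}. \tag{A.6}$$

Indeed, Markov's inequality for $e^\xi-1$ bounds the upper tail by $4\lambda e^{-R}$. The lower tail is empty unless $\lambda>2$, and Markov's inequality for $e^{-\xi}$ bounds it by $e^{-R}$.

Summing (A.6) over the cells, we find that, with probability at least $1-10\ell e^{-R}$, all the estimates satisfy $\lambda_i/2-r\leqslant\tilde\lambda_i\leqslant2\lambda_i+r$, and likewise for $\tilde\mu_i$. We condition on such a pilot sample. In a light cell, $\lambda_i,\mu_i\leqslant88Br$. In a heavy cell, $\lambda_i,\mu_i\geqslant4r$, and they differ by at most a factor $90B$.

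No cell with $(\lambda_i,\mu_i)\in D_b$ is discarded. If $\min(\lambda_i,\mu_i)\geqslant20r$, the means differ by at most a factor $2B$, and each estimate is between $0.45$ and $2.05$ times its mean. The cell is then heavy. Otherwise both means are at most $21Br$, and both estimates are at most $43Br$.

*The expectation.* The variables $n_i-c_i$, $m_i-c_i$, and $c_i$ are independent Poisson variables. Applying the identity $\mathbb E[\xi F(\xi-1)]=\mathbb E\xi\cdot\mathbb EF(\xi)$ to the first two, we see that (5) has expectation

$$(\lambda_i-\mu_i)\left(\mathbb E\psi(n_i)-\mathbb E\psi(m_i)\right).$$

In a heavy cell this equals $(\lambda_i-\mu_i)\int_{\mu_i}^{\lambda_i}(1-e^{-w})w^{-1}dw$, which lies between $(1-e^{-R})f_0(\lambda_i,\mu_i)$ and $f_0(\lambda_i,\mu_i)$.

In a light cell, Lemmas 1 and 2 give $0\leqslant\mathbb EZ_i\leqslant f_0(\lambda_i,\mu_i)$. Since $bf_1(\lambda/b,\mu/b)=f_b(\lambda,\mu)$, they also give $\mathbb EZ_i\geqslant f_b(\lambda_i,\mu_i)$ if $(\lambda_i,\mu_i)\in D_b$. As $b/t=a/\ell$, the sum $Z=\sum_iZ_i$ satisfies

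$$(1-e^{-R})J_a(C)\leqslant\mathbb EZ/t\leqslant J(C). \tag{A.7}$$

*The deviation.* The main sample consists of a Poisson number $M$ of independent identically distributed items. In variant P these are pairs and $\mathbb EM=t$. In variant I they are objects with equiprobable labels and $\mathbb EM=2t$.

Replace $n_i$ by the nearest nonnegative integer $\bar n_i$ in $[\lambda_i/2-R,2\lambda_i+R]$. Replace $m_i$ by $\bar m_i$ in the same way, and $c_i$ by $\min(c_i,\bar n_i,\bar m_i)$. Denote the resulting sum by $\bar Z$. By (A.6), $P\{Z\ne\bar Z\}\leqslant10\ell e^{-R}$.

Each of the two sums has at most $2M+t$ nonzero terms, and all counts in them are at most $M+t+1$. By (A.5), $|Z|+|\bar Z|\leqslant(\ell+M)^K$, where $K$ does not depend on $K_1$. For large $K_1$, the Cauchy–Schwarz inequality therefore gives

$$|\mathbb EZ-\mathbb E\bar Z|\leqslant K\ell^Ke^{-R/2}\leqslant1.$$

Adding one item affects at most two cells and changes each count by at most one. After the replacement, the term of a light cell is at most $KAR^K$ in absolute value. The term of a heavy cell differs by at most 2 from $(\bar n_i-\bar m_i)(H_{\bar n_i}-H_{\bar m_i})$. This expression changes by at most $K$, since $\bar n_i,\bar m_i\geqslant1$ and their ratio is bounded. Thus adding an item changes $\bar Z$ by at most $\Delta=KAR^K$.

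We use the bounded differences inequality [15]: if replacing one of $M$ independent arguments changes a function by at most $2\Delta$, then the function deviates from its mean by more than $\Delta\sqrt{2MR}$ with probability at most $2e^{-R}$. We apply it conditionally on $M$.

The conditional mean of $\bar Z$ is $\Delta$-Lipschitz in $M$, so it differs from $\mathbb E\bar Z$ by at most $\Delta(|M-\mathbb EM|+\sqrt{2t})$. By the Chernoff bound, $|M-\mathbb EM|\leqslant K\sqrt{tR}$ with probability at least $1-2e^{-R}$. Consequently,

$$|Z-\mathbb EZ|/t\leqslant KAR^K/\sqrt\ell\leqslant\varepsilon/4$$

if the constant in (6) is large enough.

The events we have excluded have total probability at most $K\ell e^{-R}$, which is at most $\eta/N$ for large $K_1$. Also $e^{-R}J_a\leqslant\varepsilon/4$. Now (A.7) and a union bound over the subsets give (2), and hence (3). This proves the theorem.

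**Proof of Theorem 2.** Let $0<\delta\leqslant1/10$. Put $\rho=1$ in the independent scheme and $\rho=\delta$ in the paired scheme, and let

$$\theta=\rho\delta^2,\qquad\omega=(1+\delta)(1+\rho),\qquad\gamma_\delta=\frac{(1-\delta)(\pi-2\delta)^2}{4(2\omega+3\delta)}.$$

In both schemes $\gamma_\delta\to\gamma$ as $\delta\to0$. Fix $\delta$ so that $\gamma_\delta\geqslant\gamma-\varkappa$ and $(1+\theta)/(1-\theta)<B$. Assume $a\leqslant1/2$ and put

$$\alpha=\alpha_0\min\{1,\ell^{-1/2}e^{\gamma_\delta/a}\}.$$

The constants $K$ below do not depend on $\alpha_0\in(0,1/2]$. We choose $\alpha_0$ first, and $a_0,\ell_0$ afterwards.

*The prior distributions.* For $j\geqslant1$ let

$$b=\frac a{1-\delta},\qquad u_j=bj^2-a=b(j^2-1+\delta),\qquad w_j=\frac{b\sin^2(\delta j)}{u_j}\,e^{-2\delta u_j}.$$

Then $\sum_jw_j\leqslant\delta+3/4<1$. Let $\Lambda$ be the measure on $(0,\infty)$ that has atoms $\alpha w_j/u_j$ at the points $u_j$ and a continuous part with density $(1-\alpha\sum_jw_j)\delta^2e^{-\delta u}$. Its total mass is at most $2/(\delta a)$, and

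$$\int u\,d\Lambda=1,\qquad\int u^2d\Lambda\leqslant K.$$

Put $k=\lceil2\ell/(\delta a)\rceil$. Draw cell sizes $U_1,\ldots,U_k$ independently from $(\ell/k)\Lambda$, completed to a probability distribution by an atom at zero.

For an *odd feature*, let $s_i=\pm1$ be independent equiprobable signs in the cells where $U_i=u_j$ with $j$ odd, and let $s_i=0$ in all other cells. An *even feature* is defined in the same way with $j$ even.

Let $\nu^0,\nu^+,\nu^-$ be the distributions proportional to $U_i$, $U_i(1+\delta^2s_i)$, and $U_i(1-\delta^2s_i)$. The values of the feature in a pair are generated as follows. With probability $1-\rho$, both objects receive one common value drawn from $\nu^0$. With probability $\rho$, they receive independent values from $\nu^+$ and $\nu^-$.

We take one odd and one even feature, generate their parameters and values independently, and present them in random order. For $\rho=1$ this is a distribution of the independent scheme.

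*The difference of distances.* Put $\lambda_i=U_i(1+\theta s_i)$ and $\mu_i=U_i(1-\theta s_i)$. The four sums

$$\sum_iU_i,\qquad\sum_iU_is_i,\qquad\sum_if_0(\lambda_i,\mu_i),\qquad\sum_if_a(\lambda_i,\mu_i)$$

have independent terms bounded by $KU_i$, so their variances are at most $K\ell$. The first two have means $\ell$ and 0. By Chebyshev's inequality, there is an event $\Omega$ of probability at least $0.95$ on which all four sums, for both features, are within $K\sqrt\ell$ of their means.

On $\Omega$ we have $\ell p_i=\lambda_i(1+O(\ell^{-1/2}))$ and $\ell q_i=\mu_i(1+O(\ell^{-1/2}))$, uniformly in $i$. In particular, for large $\ell$ all cells are counted in $J_a$. Where $1/2\leqslant\lambda/\mu\leqslant2$, the first derivatives of $f_a$ in $\lambda$ and $\mu$ are bounded uniformly in $a\geqslant0$. So replacing $(\ell p_i,\ell q_i)$ by $(\lambda_i,\mu_i)$ changes $J$ and $J_a$ by at most $K\ell^{-1/2}$.

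For $s_i\ne0$ we have

$$f_a(\lambda_i,\mu_i)=4\theta U_i\operatorname{artanh}\frac{\theta U_i}{U_i+a}.$$

Since $x\leqslant\operatorname{artanh}x\leqslant x(1+x^2)$ for $0\leqslant x\leqslant1/2$, on $\Omega$ we get

$$J_a(\text{odd})-J(\text{even})\geqslant4\alpha\theta^2(\Gamma_a-\theta^2)-K\ell^{-1/2},$$

where

$$\Gamma_a=\sum_{j\text{ odd}}\frac{w_ju_j}{u_j+a}-\sum_{j\text{ even}}w_j.$$

By dominated convergence,

$$\lim_{a\to0}\Gamma_a=\sum_{j\geqslant1}\frac{(-1)^{j+1}\sin^2(\delta j)}{j^2}-\sum_{j\text{ even}}\frac{(1-\delta)\sin^2(\delta j)}{j^2(j^2-1+\delta)}\geqslant\frac{\delta^2}2-\frac{(1-\delta)\delta^2}2=\frac{\delta^3}2.$$

For the first sum we used the Fourier series $\sum_{j\geqslant1}(-1)^{j+1}j^{-2}\cos jx=\pi^2/12-x^2/4$, valid for $|x|\leqslant\pi$. For the second we used $\sin^2(\delta j)\leqslant\delta^2j^2$ and $\sum_{j\text{ even}}(j^2-1)^{-1}=1/2$.

We have $\theta^2\leqslant\delta^3/10$, and $\alpha\sqrt\ell$ is arbitrarily large when $a_0$ is small and $\ell_0$ is large. Therefore, on $\Omega$,

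$$J_a(\text{odd})-J(\text{even})>\alpha\theta^2\delta^3/2. \tag{A.8}$$

*An auxiliary experiment.* Suppose that in cell $i$ of each feature we observe a Poisson number of points with mean $\omega U_i$. Each point independently receives one of three marks, with probabilities

$$Q_{s_i}=\frac{\left(1-\rho,\ \rho(1+\delta^2s_i),\ \rho(1-\delta^2s_i)\right)}{1+\rho}.$$

Given the parameters, the points with the three marks, taken in random order, form independent samples of Poisson size from $\nu^0,\nu^+,\nu^-$. On $\Omega$, their mean sizes are $(1+\delta)(1-\rho)\ell$, $(1+\delta)\rho\ell$, and $(1+\delta)\rho\ell$, up to factors $1+O(\ell^{-1/2})$. Hence they suffice to generate the original $\ell$ pairs with probability $1-o(1)$ as $\ell\to\infty$, uniformly in $a$.

Let $P_{\rm o}$ and $P_{\rm e}$ be the distributions of the number $n$ of points in one cell and their sequence of marks $\mathbf y$, averaged over the odd and even priors. Put $\bar Q_n=(Q_1^{\otimes n}+Q_{-1}^{\otimes n})/2$. Then

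$$P_{\rm o}(n,\mathbf y)-P_{\rm e}(n,\mathbf y)=\frac{\ell\alpha}k\,d_n\left[\bar Q_n(\mathbf y)-Q_0^{\otimes n}(\mathbf y)\right], \tag{A.9}$$

where

$$d_n=\sum_{j\geqslant1}(-1)^{j+1}\frac{w_j}{u_j}\,e^{-\omega u_j}\frac{(\omega u_j)^n}{n!}.$$

The bracket in (A.9) vanishes for $n\leqslant1$. Since $\chi^2(Q_{\pm1}\|Q_0)\leqslant\delta^4$, convexity gives $\chi^2(\bar Q_n\|Q_0^{\otimes n})\leqslant(1+\delta^4)^n$. The continuous part of $\Lambda$ gives

$$\min\{P_{\rm o}(n,\mathbf y),P_{\rm e}(n,\mathbf y)\}\geqslant\frac{\ell\delta^2}{2k(\omega+\delta)}\left(1+\frac\delta\omega\right)^{-n}Q_0^{\otimes n}(\mathbf y). \tag{A.10}$$

*A bound for $d_n$.* For $\operatorname{Re}\zeta>0$ let

$$F(\zeta)=\sum_{j\geqslant1}(-1)^{j+1}\sin^2(\delta j)\,e^{-\zeta u_j}.$$

For $n\geqslant2$, the number $d_n$ equals $b\omega^2/(n(n-1))$ times the coefficient of $\xi^{n-2}$ in $F(\omega+2\delta-\omega\xi)$. Since $2(-1)^{j+1}\sin^2(\delta j)=\cos((\pi-2\delta)j)-\cos(\pi j)$, we have

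$$F(\zeta)=\frac{e^{\zeta a}}4\left[\Theta(\pi-2\delta)-\Theta(\pi)\right],$$

where, by Jacobi's identity,

$$\Theta(x):=\sum_{j\in\mathbb Z}e^{-\zeta bj^2}\cos jx=\sqrt{\frac\pi{\zeta b}}\sum_{m\in\mathbb Z}\exp\left(-\frac{(x+2\pi m)^2}{4\zeta b}\right).$$

For $|\xi|=1+\delta/\omega$, the point $\zeta=\omega+2\delta-\omega\xi$ lies on the circle with diameter $[\delta,2\omega+3\delta]$. On this circle $|\zeta|\geqslant\delta$ and $\operatorname{Re}(1/\zeta)\geqslant1/(2\omega+3\delta)$. For both values of $x$ and all $m$ we have $|x+2\pi m|\geqslant\pi-2\delta$. As $b\leqslant1$, it follows that $|F(\zeta)|\leqslant Kb^{-1/2}e^{-\gamma_\delta/a}$. Cauchy's inequality yields

$$|d_n|\leqslant Ke^{-\gamma_\delta/a}(1+\delta/\omega)^{-n},\qquad n\geqslant2. \tag{A.11}$$

*Completion of the proof.* Since $\delta^4<\delta/\omega$, relations (A.9)–(A.11) show that the $\chi^2$-divergence between $P_{\rm o}$ and $P_{\rm e}$, in either direction, is at most

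$$K\frac{\ell\alpha^2}ke^{-2\gamma_\delta/a}\sum_{n\geqslant2}\left(\frac{1+\delta^4}{1+\delta/\omega}\right)^n\leqslant\frac{K\alpha_0^2}k.$$

For each order of the two features, the $2k$ cells of the auxiliary experiment are independent. The Kullback–Leibler divergence between the two orders is therefore at most $2K\alpha_0^2$. By Pinsker's inequality, we can choose $\alpha_0$ so that the total variation distance is at most $0.1$. Then no procedure identifies the odd feature with probability greater than $0.55$.

Suppose that some rule satisfied (3) with $\varepsilon=\alpha\theta^2\delta^3/2$ with probability greater than $2/3$ for every distribution of the scheme. Apply it to the pairs generated from the auxiliary experiment. By (A.8), it would identify the odd feature with probability at least $0.95(2/3-o(1))>0.6$, which is a contradiction. The theorem follows with $\varepsilon_0=\alpha_0\theta^2\delta^3/2$.
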